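# The Roughness Threshold of Empowerment

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji, Myers, Levine and Eysenbach proved that empowerment lower bounds adaptation to white-noise rewards and guarantees nothing for Lipschitz rewards. We determine how far their guarantee extends between these extremes. For unrestricted skills on a finite state space, a Gaussian reward prior admits such a bound only if it dominates white noise. For skills with log-concave state distributions, which include linear-Gaussian control, the guarantee extends exactly to **pink noise**, the prior with power spectrum $1/|\xi|$, in every dimension $d\ge2$. The adaptation guaranteed by $I$ nats is exponential in $I$ for rougher priors, of order $\sqrt{1-\gamma}\,I$ for pink noise, and zero for smoother priors. For log-concave occupancies on the unit cube, the optimal bound at the threshold is $(2^{3/4}+o(1))I$.

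## 1 Introduction

Consider a cart that drifts unpredictably along a corridor but can choose its lane precisely. Its **empowerment** $I$ is the information that its choice of skill carries about its future state. With $K$ lanes this is $\log K$, however narrow the lanes are. The value of the choice does depend on their width: if the reward varies slowly across the corridor, narrow lanes all pay about the same.

Ji et al. [1] measure this value by the **adaptation** $J$, the expected return of the best skill under a random reward. They prove $J\ge0.49\,I$ in tabular MDPs with white-noise rewards. They also show that the bound degrades for anisotropic priors and fails for Lipschitz rewards in continuous spaces. We ask which reward priors between these extremes still support a guarantee.

**Unrestricted Skills Need White Noise.** For every Gaussian prior on a finite state space, the best constant in a bound $J\ge\text{const}\cdot I$ is determined, within a factor of three, by the largest white noise that the prior dominates (Theorem 4.1). Any substantial extension to other priors must therefore restrict the skills.

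**Log-Concave Skills Need Pink Noise.** We consider skills in $\mathbb R^d$ whose state distribution at each time is log-concave, and rewards whose power spectrum decays like $|\xi|^{-\alpha}$. White noise has $\alpha=0$, and continuous rewards require $\alpha>d$. Theorem 4.2 gives the following phase diagram.

| Reward prior | Adaptation guaranteed by $I$ nats, for large $I$ |
|---|---|
| $0\le\alpha<1$ | $e^{(1-\alpha)I/2}$, up to polynomial factors |
| $\alpha=1$ (pink noise) | $\Theta(\sqrt{1-\gamma}\,I)$ |
| $\alpha>1$ | $0$ |

Each row is matched by explicit MDPs whose skills maximize empowerment. The linear relation between information and return in [1] is thus the correct worst-case relation at exactly one exponent.

## 2 Related Work

Empowerment originates with Klyubin et al. [2]. Eysenbach et al. [3] show that skill learning gives an optimal initialization for a regularized adaptation problem, and Modirshanechi et al. [4] relate information objectives to goal-reaching.

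The closest work is [1], from which we take the objective $J$ and the question of extending its bound. Its Theorem 4.3 is the white-noise bound. Its Proposition H.1 rescales that bound by the square root of the smallest eigenvalue of the whitened reward covariance. This eigenvalue vanishes in the continuum for every $\alpha>0$. Its Proposition G.2 obtains collapse by packing skills into a shrinking ball. A follow-up [5] observes high mutual information without meaningful behavior in continuous control. We know of no earlier result that locates the boundary between guarantee and collapse.

**Reward Priors and Skill Classes.** Gaussian channels are a standard model for continuous empowerment [6, 7], and Figure 6 of [1] uses Gaussian occupancies. Ollivier [8] studies white-noise and Dirichlet reward priors. The Euclidean analogue of the Dirichlet prior is $\alpha=2$, which lies on the collapsing side of our threshold.

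**Mathematical Tools.** Theorem 4.1 is an application of the little Grothendieck theorem [9]. Theorem 4.2 uses majorizing measures [10, 11], logarithmic cutoffs from potential theory, and the standard representation of a fractional Sobolev norm in one extra dimension [12]. The norm at our threshold is essentially the mix-norm of [13]. Theorem 4.3 borrows comparison with a branching random walk from the study of log-correlated fields [14]. It also uses an overlap estimate in the spirit of Córdoba [15] and Ball's cube-slicing theorem [16].

## 3 Preliminaries

Logarithms are natural. The positive constants $c,C$ depend only on $d$ and may change between occurrences.

### 3.1 Occupancies, Empowerment, and Adaptation

Fix a start state $s_0$ and a discount $\gamma\in(0,1)$. Let $\nu_{z,t}$ be the law of the state at time $t$ under skill $z$. The occupancy of $z$ is
$$p_z=\sum_{t\ge1}w_t\,\nu_{z,t},\qquad w_t=(1-\gamma)\gamma^{t-1}.$$
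As in [5], we omit the time-zero atom shared by all skills. In our continuous setting, restoring it multiplies both $I$ and $J$ by $\gamma$.

For a skill prior $\mu$, let $Z\sim\mu$ and $S_+\sim p_Z$. For a centered Gaussian reward $r$, the effective empowerment and the adaptation are
$$I=I(Z;S_+),\qquad J=\mathbb E\max_z\,\langle r,p_z\rangle .$$
Potential empowerment is the largest $I$ achievable in the MDP. We work with finite skill sets. The lower bounds extend to infinite ones because $I$ is at most the supremum of the capacities of finite subfamilies.

### 3.2 Reward Priors and Log-Concave Skills

In continuous spaces we take $\mathcal S=\mathbb R^d$ with $d\ge2$. Write $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$ and, for real $\alpha$,
$$\|f\|_{[\alpha]}^2=\int|\hat f(\xi)|^2(1+|\xi|^2)^{-\alpha/2}\,d\xi .$$

**Definition 3.1 (Reward prior of exponent $\alpha\ge0$).** The returns $\langle r,f\rangle$ are centered, jointly Gaussian and linear in $f$, with variance $\|f\|_{[\alpha]}^2$.

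This is the Whittle–Matérn family. For $\alpha\le d$ the reward, like white noise, is defined through its averages. Adaptation depends only on the differences $p_z-p_{z'}$, and we set $J=\infty$ if one of them has infinite norm.

**Definition 3.2 (Log-concave skills).** A skill set is *log-concave* if every $\nu_{z,t}$ has a log-concave density with $\int|x|^2\nu_{z,t}\le d$.

The moment bound fixes the unit of length. Log-concavity holds for linear dynamics with independent noise of log-concave density, under open-loop or affine-feedback skills. The occupancy $p_z$ is an infinite mixture and need not be log-concave.

**Definition 3.3 (Guaranteed adaptation).** $\Psi_\alpha(I)$ is the infimum of $J$ over all MDPs on $\mathbb R^d$ and all log-concave skill sets with effective empowerment at least $I$.

## 4 The Roughness Threshold of Empowerment

- Section 4.1 shows that the bound of [1] is essentially optimal for every Gaussian prior when skills are unrestricted.
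- Section 4.2 gives the threshold for log-concave skills.
- Section 4.3 gives the exact asymptotic constant at the threshold.

### 4.1 Can the Anisotropic Bound Be Improved?

Let $2\le|\mathcal S|<\infty$ and $r\sim\mathcal N(0,\Gamma)$. Define the *white-noise content* $\kappa(\Gamma)$ as the supremum of $\kappa\ge0$ for which some probability vector $b$ of full support satisfies
$$x^\top\Gamma x\ \ge\ \kappa^2\sum_s x_s^2/b_s\qquad\text{whenever }\sum_sx_s=0 .$$
This is the factor $\sqrt{\lambda_{\min}}$ of [1], restricted to directions in which occupancies can differ and optimized over the baseline $b$.

**Theorem 4.1 (White-noise content determines the tabular bound).** *Every family of occupancies on $\mathcal S$ satisfies $J\ge0.49\,\kappa(\Gamma)\,I$. For every $\Gamma$, there are two occupancies with $I=\log2$ and $J\le1.45\,\kappa(\Gamma)\,I$.*

The proof is in Appendix B. There we also show that unrestricted skills in $\mathbb R^d$ have no guarantee for any $\alpha>0$, because they can occupy finely interleaved stripes.

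### 4.2 A Phase Transition in Continuous State Spaces

**Geometric intuition.** Shrinking a set of Gaussian skills by a factor $\delta$ in every direction scales the variance of return differences like $\delta^{\alpha-d}$ when $\alpha\le d$. The shrinking ball of [1] therefore gives no collapse in this range. Shrinking only one direction, as with the cart's lanes, bounds the variance by a multiple of $\delta^{\alpha-1}$ for $\alpha<3$. This gives collapse as soon as $\alpha>1$. The main work is to show that no log-concave skill set collapses earlier, whatever the orientations and thicknesses of its components.

**Theorem 4.2 (Empowerment guarantees adaptation exactly up to pink noise).** *Let $d\ge2$ and $\gamma\in(0,1)$.*

1. *If $\alpha>1$, then $\Psi_\alpha(I)=0$ for all $I$.*
2. *If $\alpha=1$, then for all $I\ge0$,*
$$c\sqrt{1-\gamma}\,\Big(I-C\log\frac e{1-\gamma}\Big)\ \le\ \Psi_1(I)\ \le\ C\sqrt{1-\gamma}\,(I+1).$$
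3. *If $0\le\alpha<1$, then $\Psi_\alpha(I)=\exp\big(\tfrac{1-\alpha}2I+O(\log I)\big)$ as $I\to\infty$ with $\alpha,\gamma,d$ fixed.*

Appendix C gives the constructions and shows that the additive term in the lower bound of part 2 cannot be dropped. Appendix D proves the lower bounds. The difficulty is cancellation: a thin component of one skill can be imitated by components of another skill at other times. We show that, for all but an exponentially small fraction of competing skills, these components can be cut out of a test function at negligible cost.

### 4.3 The Value of One Nat at the Threshold

When the occupancy itself is log-concave, as when a skill reaches a log-concave target distribution and stays there, we can identify the constant.

**Theorem 4.3 (Sharp adaptation bound for pink noise).** *Fix $d\ge2$ and $\alpha=1$. Among skill sets whose occupancies are log-concave densities on $[0,1]^d$ and whose empowerment is at least $I$, the infimum of $J$ is*
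$$\big(2^{3/4}+o(1)\big)\,I\qquad\text{as }I\to\infty .$$

The proof is in Appendix E. It shows that skills with small adaptation must carry almost all of their information in thin, wide slabs. The optimum is approached by slabs parallel to a largest hyperplane section of the cube. That section has area $A=\sqrt2$ in every dimension, and the constant is $2/\sqrt A$.

## 5 Discussion, Limitations, & Future Work

The divergence between information and reward found in [1] begins well before rewards become continuous. For unrestricted skills it begins at every $\alpha>0$, and for log-concave skills it begins beyond $\alpha=1$. Between these exponents, empowerment gives guarantees that an eigenvalue bound cannot detect.

**Limitations & Future Work.** Nonlinear feedback can destroy log-concavity even under linear dynamics. The threshold and the slope $2^{3/4}$ do not depend on $d$, but our other constants and error terms do. We prove the exact slope only for log-concave occupancies. The exact slope for discounted mixtures and the optimal additive term in Theorem 4.2 remain open.

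## A Preliminaries for Proofs

We use five known results.

**Theorem A.1 (Gaussian maxima [10, 11]).** *Let $X_1,\dots,X_K$ be centered and jointly Gaussian. Let $\varrho(z,z')^2=\mathbb E(X_z-X_{z'})^2$, with closed balls $B(z,\epsilon)$, and let $J=\mathbb E\max_zX_z$.*

1. *$\max\varrho/\sqrt{2\pi}\le J\le\sqrt{2\log K}\,\max_z(\mathbb EX_z^2)^{1/2}$. The first inequality is an equality for $K=2$. The second is asymptotically sharp for i.i.d. variables.*
2. *(Sudakov–Fernique.) A centered Gaussian family with pairwise distances at most $\varrho$ has expected maximum at most $J$.*
3. *For every probability measure $\mu$,*
$$\mathbb E_{z\sim\mu}\int_0^\infty\sqrt{\log\frac1{\mu(B(z,\epsilon))}}\,d\epsilon\le CJ .$$

Part 3 follows from the usual majorizing measure theorem, which gives one probability measure $\lambda$ whose corresponding integral is at most $CJ$ at every $z$. Exchanging the order of summation gives $\mathbb E_{z\sim\mu}[\lambda(B(z,\epsilon))/\mu(B(z,2\epsilon))]\le1$. Since $\sqrt{\log_+x}\le x$, the averaged integrand for $\mu$ at $2\epsilon$ exceeds that for $\lambda$ at $\epsilon$ by at most $1$. Integrate up to the diameter and use part 1.

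**Theorem A.2 (Capacity [17, Ch. 5]).** *A finite family $\mathcal F$ of distributions has capacity $\operatorname{Cap}(\mathcal F)=\min_q\max_{\nu\in\mathcal F}D_{\rm KL}(\nu\|q)$. If $\mu$ is an optimal prior with mixture $q^\star$, then $D_{\rm KL}(\nu\|q^\star)=\operatorname{Cap}(\mathcal F)$ on its support.*

If $\mathcal F$ is split into $N$ classes, averaging their centers shows that some class has capacity at least $\operatorname{Cap}(\mathcal F)-\log N$. An optimal prior also satisfies
$$\mu(\mathcal G)\le e^{\operatorname{Cap}(\mathcal G)-\operatorname{Cap}(\mathcal F)}\qquad(\mathcal G\subseteq\mathcal F).\tag{1}$$
To see this, let $q_{\mathcal G}$ be the mixture under $\mu(\cdot\mid\mathcal G)$. Then $q^\star\ge\mu(\mathcal G)q_{\mathcal G}$, so $D_{\rm KL}(\nu\|q^\star)\le D_{\rm KL}(\nu\|q_{\mathcal G})-\log\mu(\mathcal G)$. Average over $\mu(\cdot\mid\mathcal G)$.

For a log-concave density $\nu$, let $\bar x_\nu$ and $\Sigma_\nu$ be its mean and covariance, with principal standard deviations $\sigma_1\ge\dots\ge\sigma_d$. Define its *thickness* $\delta_\nu=\sigma_d$, *breadth* $a_\nu=\sigma_{d-1}$ and *volume* $v_\nu=\sigma_1\cdots\sigma_d$. Put $|x|_\nu=|\Sigma_\nu^{-1/2}(x-\bar x_\nu)|$.

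**Theorem A.3 (Log-concave envelope [18]).** *Every log-concave density satisfies $\nu(x)\le Cv_\nu^{-1}e^{-c|x|_\nu}$.*

Marginals and convolutions preserve log-concavity. For log-concave $\nu,\nu'$ we obtain
$$\nu(|x|_\nu>s)\le\frac d{s^2},\qquad \nu'(|x|_\nu\le s)\le\frac{Cs^dv_\nu}{v_{\nu'}},\tag{2}$$
$$\nu'(|x|_\nu\le s)\le\frac{Cs}{(\mathbb E_{\nu'}|x|_\nu^2)^{1/2}} .\tag{3}$$
The bounds in (2) are Markov's inequality and the density bound. For (3), choose a coordinate $\ell$ of $\Sigma_\nu^{-1/2}(x-\bar x_\nu)$ with $M^2:=\mathbb E_{\nu'}\ell^2\ge\mathbb E_{\nu'}|x|_\nu^2/d$. If $\ell$ has mean $\bar\ell$ and standard deviation $\sigma$ under $\nu'$, its density at $y$ is at most $C/(\sigma+|y-\bar\ell|)$. This is at most $2C/M$ on $[-M/2,M/2]$, which proves (3) for $s\le M/2$. For larger $s$ it is trivial.

**Theorem A.4 (Little Grothendieck theorem [9, §5]).** *Suppose vectors $h_s$ in a real Hilbert space satisfy $\|\sum y_sh_s\|\le M\max|y_s|$ for all $y$. Then some probability vector $b$ satisfies $\|\sum y_sh_s\|^2\le\frac\pi2M^2\sum b_sy_s^2$ for all $y$.*

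**Theorem A.5 (Cube slicing [16]).** *Every hyperplane section of $[0,1]^d$ has area at most $\sqrt2$. The section $\{x_1=x_2\}$ attains this value.*

## B Unrestricted Skills

*Proof of Theorem 4.1.* Theorem 4.3 of [1] states that independent rewards $r(s)\sim\mathcal N(0,1/b_s)$ give $J\ge I/(c_0\sqrt{2\pi})$, where $c_0=\sup_{x>0}\log(1+x)/\sqrt x<0.81$. Sudakov–Fernique then gives the lower bound.

For the converse, write $\|x\|_\Gamma^2=x^\top\Gamma x$. Let $x$ minimize $\|x\|_\Gamma$ subject to $\sum x_s=0$ and $\sum|x_s|=1$, and call the minimum $\eta$. The distributions $2x_+$ and $2x_-$ have disjoint supports. As equally likely occupancies they give $I=\log2$ and $J=\sqrt{2/\pi}\,\eta$. Since $1/\log2<1.45$, it suffices to prove $\kappa(\Gamma)\ge\sqrt{2/\pi}\,\eta$. We may assume $\eta>0$.

The zero-sum vectors then form a Hilbert space under $\|\cdot\|_\Gamma$. Let $h_s$ represent the functional $x\mapsto x_s$. By the definition of $\eta$, Theorem A.4 applies with $M=1/\eta$. The resulting $b$ has full support because each $h_s\ne0$. For any zero-sum $x$, take $y_s=x_s/b_s$ to get
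$$\sum_s\frac{x_s^2}{b_s}=\Big\langle x,\sum_sy_sh_s\Big\rangle_\Gamma\le\|x\|_\Gamma\,\frac{\sqrt{\pi/2}}\eta\Big(\sum_s\frac{x_s^2}{b_s}\Big)^{1/2}.$$
Rearranging proves the claim. ∎

For the continuous statement, let $p_z$ be uniform on $\{x\in[0,1]^d:\lfloor KNx_d\rfloor\equiv z\bmod K\}$, so that $I=\log K$. As $N\to\infty$, the differences $p_z-p_{z'}$ stay bounded in $L^2$, and their Fourier transforms tend to zero pointwise and boundedly. Hence $\|p_z-p_{z'}\|_{[\alpha]}\to0$ and $J\to0$ for every $\alpha>0$.

## C Slab Constructions

### C.1 Upper bounds in Theorems 4.2 and 4.3

Fix integers $K,N$ and $0<\delta\le1/(KN)$. For $0\le j<N$ and $1\le z\le K$, let
$$E_{j,z}=[0,1]^{d-1}\times\big(j/N+\delta[z-1,z)\big).$$
The start state lies outside these slabs, and action $z$ sends it to a uniform point of $E_{0,z}$. From $E_{j,z}$, every action leads to a uniform point of $E_{j+1\bmod N,\,z}$. Thus
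$$p_z=\sum_j\lambda_j\operatorname{Unif}(E_{j,z}),\qquad\lambda_j=\frac{(1-\gamma)\gamma^j}{1-\gamma^N}.$$
These log-concave skills have disjoint supports, and every policy's occupancy is a mixture of them. They therefore attain the potential empowerment $\log K$. We take $K=\lceil e^I\rceil$.

Let $q=K^{-1}\sum_zp_z$ and let $g$ be the uniform density on the cross-section. Let $F_z$ be the Fourier transform of $\mathbf 1_{[z-1,z]}-K^{-1}\mathbf 1_{[0,K]}$. Using $(1+|\xi|^2)^{-\alpha/2}\le|\xi_d|^{-\alpha}$, Plancherel in the first $d-1$ coordinates, and $\omega=\delta\xi_d$, we get
$$\|p_z-q\|_{[\alpha]}^2\le\|g\|_{L^2}^2\,\delta^{\alpha-1}\int\frac{|F_z(\omega)|^2}{|\omega|^\alpha}\Big|\sum_j\lambda_je^{-2\pi ij\omega/(N\delta)}\Big|^2d\omega .\tag{4}$$
We also have $J\le\sqrt{2\log K}\max_z\|p_z-q\|_{[\alpha]}$ and
$$|F_z(\omega)|\le\min\Big\{2,\ 2\pi K|\omega|,\ 1+\frac1{\pi K|\omega|},\ \frac2{\pi|\omega|}\Big\}.$$

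*Case $\alpha>1$.* By monotonicity we may assume $\alpha\le2$. With $N=1$, the integral in (4) is finite and independent of $\delta$. Hence $J\to0$ as $\delta\to0$.

*Case $\alpha<1$.* With $N=1$ and $\delta=1/K$, the integral is bounded independently of $K$. Hence $J=O(K^{(1-\alpha)/2}\sqrt{\log K})$.

*Case $\alpha=1$.* Splitting at $|\omega|=1/K$ and $|\omega|=1$ gives $\int|F_z|^2/|\omega|\le2\log K+C$. As $\delta\to0$, the cross terms in (4) vanish by the Riemann–Lebesgue lemma. Therefore
$$\limsup_{\delta\to0}J\le2\|g\|_{L^2}\Big(\sum_j\lambda_j^2\Big)^{1/2}(\log K+C).\tag{5}$$
With $N=\lceil1/(1-\gamma)\rceil$ we have $\sum_j\lambda_j^2\le\lambda_0\le2(1-\gamma)$. This completes the upper bounds in Theorem 4.2.

For Theorem 4.3, take $N=1$ and rotate the slabs to be parallel to $\{x_1=x_2\}$. Use a slightly shrunken copy of that section as the cross-section, so that the slabs fit in the cube for small $\delta$. Then $\|g\|_{L^2}^2$ is arbitrarily close to $1/\sqrt2$, and (5) bounds the infimum of $J$ by $2^{3/4}I+C$. ∎

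### C.2 An additive term is necessary

**Proposition C.1.** *For $\alpha=1$, the infimum of $J/I$ over log-concave skill sets with $I>0$ is zero.*

*Proof.* Fix $T$ and put $y_t=(t-\frac12)/T$. At time $t\le T$, skill 1 is uniform on $[0,1]^{d-1}\times[(t-1)/T,y_t]$. Skill 2 replaces the sharp edge at $y_t$ by a centered linear ramp of width $\epsilon/w_t$, which preserves mass and log-concavity. After time $T$, both are uniform on $[0,1]^{d-1}\times[-1,0]$. For small $\epsilon$ the state reveals the time up to $T$, so an MDP realizes these laws.

Skill 2 puts mass $T^2\epsilon/4$ outside the support of skill 1. Under the uniform prior, this gives $I\ge(T^2\epsilon/8)\log2$. For a fixed bounded, compactly supported $\psi$ of mean zero,
$$p_2-p_1=2T\,g\sum_{t\le T}w_t\,\psi\big((x_d-y_t)w_t/\epsilon\big).$$
The argument for (5) gives
$$\|p_2-p_1\|_{[1]}^2\le(2T\epsilon)^2\Big(T\int\frac{|\hat\psi(\omega)|^2}{|\omega|}\,d\omega+o(1)\Big)\qquad(\epsilon\to0).$$
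Hence $J/I\le C/\sqrt T$ for small $\epsilon$. ∎

## D Empowerment Lower Bounds Adaptation up to Pink Noise

In this appendix, $\nu$ and $\nu'$ are log-concave densities with second moment at most $d$. In particular, their means and standard deviations are at most $\sqrt d$ in size, and their volumes are at most $1$.

### D.1 Test functions

A *cutoff* is a Lipschitz function $U:\mathbb R^d\times[0,1]\to[0,1]$ of $(x,y)$. In probabilities such as $\nu(U>0)$, we evaluate it at $y=0$. Its *energy* is
$$\mathcal D(U)=\int_{\{|x|\le11\sqrt d\}\times[0,1]}|\nabla U|^2 .$$
The energy of a maximum or minimum of cutoffs is at most the sum of their energies. Fix a Lipschitz $\chi:\mathbb R^d\to[0,1]$ equal to $1$ for $|x|\le10\sqrt d$ and to $0$ for $|x|\ge11\sqrt d$.

**Lemma D.1.** *If $U(\cdot,1)=0$, then $u=\chi\,U(\cdot,0)$ satisfies $\|u\|_{[-1]}^2\le C\mathcal D(U)$.*

*Proof.* Let $F(\xi,y)$ be the Fourier transform of $\chi U$ in $x$. Since $|F(\xi,0)|^2\le2\int_0^1|F||\partial_yF|\,dy$,
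$$(1+|\xi|^2)^{1/2}|F(\xi,0)|^2\le\int_0^1\big((1+|\xi|^2)|F|^2+|\partial_yF|^2\big)dy .$$
Integrate in $\xi$, apply Plancherel, and use $\int_0^1U^2dy\le\int_0^1|\partial_yU|^2dy$. ∎

Test functions bound distances through $|\langle u,f\rangle|\le\|u\|_{[-\alpha]}\|f\|_{[\alpha]}$. We use three types of cutoff.

- **Slab cutoff.** For an affine $\ell$ with unit gradient and $\rho,R>0$, take
$$\min\Big\{1,\Big(1-\frac1R\log\frac{\sqrt{\ell(x)^2+y^2}}\rho\Big)_+\Big\}.$$
It is $1$ where $\sqrt{\ell^2+y^2}\le\rho$ and $0$ where $\sqrt{\ell^2+y^2}\ge\rho e^R$. Polar coordinates in $(\ell,y)$ show that its energy is at most $C/R$.

- **Box cutoff $U_{\nu,L}$**, for $L\ge d$. Take the minimum of the $d$ slab cutoffs for the centered principal coordinates of $\nu$, with $\rho=L\sigma_i$ and $R=\log L$. At $y=0$ it is $1$ on $\{|x|_\nu\le L\}$ and $0$ outside $\{|x|_\nu\le L^3\}$. Its energy is at most $C/\log L$. It vanishes at $y=1$ if $L^2\delta_\nu\le1$.

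- **Cone cutoff** $V_{\nu,s}=\min\{1,(2-|x|_\nu/s-y/(s\delta_\nu))_+\}$. Its gradient is at most $2/(s\delta_\nu)$ and its support has volume at most $Cs^{d+1}v_\nu\delta_\nu$. Its energy is therefore at most $Cs^{d-1}v_\nu/\delta_\nu\le Cs^{d-1}a_\nu$.

### D.2 Comparing two components

Let $\tau_{x',\Sigma'}$ be the probability density proportional to $(1+|\Sigma'^{-1/2}(x-x')|)^{-d-1}$.

**Lemma D.2.** *Suppose $M\ge2$, $\Sigma'\preceq M^2\Sigma_\nu$, $|x'|_\nu\le M$ and $\sqrt{\det\Sigma'}\ge v_\nu/M$. Then $\nu\le M^C\tau_{x',\Sigma'}$.*

*Proof.* The claim is affine invariant, so take $\nu$ centered with identity covariance. The eigenvalues of $\Sigma'^{1/2}$ then lie in $[M^{-d},M]$. Hence $\tau_{x',\Sigma'}(x)\ge M^{-C}(1+|x|)^{-d-1}$, and Theorem A.3 finishes the proof. ∎

Define a widened version of $\nu$ by
$$\tilde\nu=\frac12\tau_{0,\mathrm{Id}}+\sum_{j\ge1}\frac1{2j(j+1)}\,\tau_{\bar x_\nu,\ \Sigma_\nu+e^{2j}\delta_\nu^2\mathrm{Id}} .$$
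This is a probability density. Since $1+|x|\le C(1+|x|_\nu)$, Theorem A.3 also gives
$$\nu\le Cv_\nu^{-1}\tau_{0,\mathrm{Id}} .\tag{6}$$

**Lemma D.3 (A component covers, misses, or can be cut out).** *There is $C_1=C_1(d)\ge d$ such that, for all $L\ge C_1$ and all $\nu,\nu'$, at least one of the following holds.*

- *(a) $\nu\le L^{C_1}\tilde\nu'$.*
- *(b) $\nu'(|x|_\nu\le L^3)\le1/L$.*
- *(c) Some cutoff $V$ has $\mathcal D(V)\le1/L$, $\nu'(V<1)\le1/L$ and $\nu(V>0)\le1/L$.*

*Proof.* We use primes for the parameters of $\nu'$. Suppose (b) fails. By (3), $\mathbb E_{\nu'}|x|_\nu^2\le L^{10}$, so $\Sigma'\preceq L^{10}\Sigma$ and $|\bar x'|_\nu\le L^5$. The following four cases are exhaustive.

*Case 1: $v'\ge L^{-d-2}v$.* Lemma D.2, applied to the term $j=1$ of $\tilde\nu'$, gives (a).

*Case 2: $v'<L^{-d-2}v$ and $a'\le L^{-d-1}$.* Take $V=V_{\nu',L}$. Its energy is at most $C/L^2$. By (2), both probabilities in (c) are at most $C/L^2$.

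*Case 3: $\delta\ge e^{L^3}\delta'$.* Let $V$ be the slab cutoff for the thinnest centered coordinate of $\nu'$, with $\rho=L\delta'$ and $R=L^2$. Then $\mathcal D(V)\le C/L^2$ and $\nu'(V<1)\le1/L^2$. Every one-dimensional marginal of $\nu$ has density at most $C/\delta$. Hence $\nu(V>0)\le CLe^{L^2-L^3}$, and (c) holds.

*Case 4: $a'>L^{-d-1}$ and $\delta<e^{L^3}\delta'$.* Take the least $j\ge1$ with $e^j\delta'\ge\delta$. Then $j\le L^3+1$ and $e^j\delta'\le e\max(\delta,\delta')$. The matrix $\Sigma''=\Sigma'+e^{2j}\delta'^2\mathrm{Id}$ therefore satisfies
$$\Sigma''\preceq CL^{10}\Sigma,\qquad\sqrt{\det\Sigma''}\ge a'^{\,d-1}\delta\ge cL^{-d^2}v .$$
Its term in $\tilde\nu'$ has weight at least $L^{-7}$, so Lemma D.2 gives (a). ∎

### D.3 Separating discounted occupancies

Fix a log-concave skill set with a prior $\mu$, which we may assume has full support. Define
$$\tilde q=\mathbb E_\mu\sum_tw_t\tilde\nu_{Z,t},\qquad m_{z,t}=\log\sup_x\frac{\nu_{z,t}(x)}{\tilde q(x)},\qquad W_z(m)=\sum_{t:\,m_{z,t}\ge m}w_t .$$
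The variational formula for mutual information and convexity of the divergence give
$$I\le\mathbb E\,D_{\rm KL}(p_Z\|\tilde q)\le\mathbb E\sum_tw_tm_{Z,t}=\mathbb E\int_0^\infty W_Z(m)\,dm .\tag{7}$$
Let $H=\lceil1/(1-\gamma)\rceil\ge2$ and $m_0=C_2\log H$, with $C_2=C_2(d)$ sufficiently large. In particular, $(Hm)^4\le e^{m/(4C_1)}$ for all $m\ge m_0$.

**Proposition D.4.** *Suppose $m\ge m_0$, $W:=W_z(m)\ge m^{-2}$ and $(Hm)^4\le L\le e^{m/(4C_1)}$. For every $z'$ outside a set of prior mass at most $e^{-m/2}$, there is a test function $u$ with*
$$\langle u,p_z-p_{z'}\rangle\ge\frac W4,\qquad\|u\|_{[-1]}^2\le\frac{CH}{\log L},\qquad\|u\|_{[0]}^2\le CHL^{3d}e^{-m}.$$

*Proof.* Select the first $H$ components $\nu_{z,t}$ with $m_{z,t}\ge m$, or all of them if there are fewer. The $(i+H)$-th such component has at most $\gamma^H\le1/e$ times the weight of the $i$-th. The selected components therefore have total weight at least $W/2$. By (6), each has $v_\nu\le Ce^{-m}$, and so $L^2\delta_\nu\le L^2v_\nu^{1/d}\le1$.

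Let $T$ be the least integer with $\gamma^T\le W/16$. Then $w_T\ge W/(16H)$, and
$$T\le1/w_T\le16Hm^2\le16\sqrt L .$$

Call $z'$ *exceptional* if alternative (a) of Lemma D.3 holds for some selected $\nu$ and some $\nu_{z',t}$ with $t\le T$. If this event has probability $P$ for a fixed $\nu$, then $\tilde q\ge Pw_TL^{-C_1}\nu$. Since $\sup\nu/\tilde q\ge e^m$, we get $P\le16Hm^2e^{-3m/4}$. A union bound shows that the exceptional set has mass at most $16H^2m^2e^{-3m/4}\le e^{-m/2}$.

Fix a nonexceptional $z'$. For each selected $\nu$ and each $t\le T$, set $V^{\nu,t}=0$ if (b) holds for $(\nu,\nu_{z',t})$. Otherwise let $V^{\nu,t}$ be the cutoff from (c). Define
$$U=\max_{\nu\text{ selected}}\ \min\Big\{U_{\nu,L},\ \min_{t\le T}\big(1-V^{\nu,t}\big)\Big\},\qquad u=\chi\,U(\cdot,0).$$
Then $U(\cdot,1)=0$ and $\mathcal D(U)\le CH/\log L+HT/L\le CH/\log L$. Lemma D.1 gives the bound on $\|u\|_{[-1]}$. The support of $u$ has volume at most $CHL^{3d}e^{-m}$, which gives the bound on $\|u\|_{[0]}$.

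For each selected $\nu$,
$$\nu(u<1)\le d/L^2+T/L+1/100\le1/8 .$$
Since $u\ge0$, it follows that $\langle u,p_z\rangle\ge7W/16$.

For each $t\le T$, the event $u>0$ requires $U_{\nu,L}>0$ and $V^{\nu,t}<1$ for some selected $\nu$. By (b) or (c), $\nu_{z',t}(u>0)\le H/L$. Hence $\langle u,p_{z'}\rangle\le H/L+\gamma^T\le3W/16$. ∎

### D.4 Lower bounds in Theorem 4.2

*Case $\alpha=1$.* Put $m_k=2^km_0$, and call $k\ge0$ *active* for $z$ if $W_z(m_k)\ge m_k^{-2}$. For active $k$, apply Proposition D.4 with $L=e^{m_k/(4C_1)}$. In the metric $\|p_z-p_{z'}\|_{[1]}$, it gives
$$\mu(B(z,\epsilon))\le e^{-m_k/2}\qquad\text{for }\epsilon<\epsilon_k:=cW_z(m_k)\sqrt{m_k/H}.$$
The numbers $\sqrt{m_k}$ grow geometrically, so any finite sum of distinct ones is comparable to its largest term. Thus
$$\sqrt{\log\frac1{\mu(B(z,\epsilon))}}\ge c\sum_{k\text{ active}}\sqrt{m_k}\,\mathbf 1\{\epsilon<\epsilon_k\}.$$
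Theorem A.1(3) now yields
$$J\ge\frac c{\sqrt H}\,\mathbb E\sum_{k\text{ active}}m_kW_Z(m_k).$$
Since $W_z$ is nonincreasing, $\int_0^\infty W_z\le m_0+\sum_km_kW_z(m_k)$. The inactive terms sum to at most $2/m_0\le m_0$. By (7), $J\ge cH^{-1/2}(I-2m_0)$, as required.

*Case $\alpha<1$.* For large $I$, some $z$ and some $m\ge I-1$ satisfy $W_z(m)\ge m^{-2}$. Otherwise (7) would give $I\le I-1+1/(I-1)$. Apply Proposition D.4 with $L=(Hm)^4$ and a nonexceptional $z'$. Hölder's inequality gives $\|u\|_{[-\alpha]}\le\|u\|_{[-1]}^\alpha\|u\|_{[0]}^{1-\alpha}$, so
$$\sqrt{2\pi}\,J\ge\|p_z-p_{z'}\|_{[\alpha]}\ge(Hm)^{-C}e^{(1-\alpha)m/2}.$$
The right side is increasing for large $m$, and $m\ge I-1$. ∎

## E The Sharp Constant

We prove the lower bound in Theorem 4.3. Replacing $I$ by the capacity of the family only strengthens the claim. We may assume $J\le2I$, so that all distances $\|\nu-\nu'\|_{[1]}$ are at most $CI$. Passing to a subfamily cannot increase $J$. All $o(1)$ terms are uniform over families as $I\to\infty$.

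**Step 1: Reduction to thin, wide slabs.** The densities with $v_\nu\ge e^{-I/2}$ have capacity at most $I/2+C$, by comparison with the uniform density. We may discard them and keep capacity at least $I-\log2$.

Suppose $v_{\nu'}=e^{-R}v_\nu$ with $R\ge C$. Take the box cutoff for $\nu'$ with $L=e^{R/(4d)}$. It vanishes at $y=1$ because $\delta_{\nu'}\le e^{-R/d}$. By (2), its pairing with $\nu'-\nu$ is at least $1/2$. Lemma D.1 gives $\|\nu-\nu'\|_{[1]}^2\ge cR$, so $R\le CI^2$. At a cost of $O(\log I)$ in capacity, we can therefore keep a class whose volumes agree within a factor $e$.

Fix $\nu$ in this class and let $s=2\sqrt d$. Suppose every $\nu'$ in the class had $\nu'(|x|_\nu\le2s)>1/2$. Then (3) and Theorem A.3 would give $D_{\rm KL}(\nu'\|\mathcal N(\bar x_\nu,\Sigma_\nu))\le C$ throughout the class, contradicting its large capacity. So for some $\nu'$, the cone cutoff $V_{\nu,s}$ has pairing at least $1/4$ with $\nu-\nu'$. It vanishes at $y=1$ because $\delta_\nu\le e^{-I/(2d)}$. Lemma D.1 gives
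$$a_\nu\ge a:=cI^{-2}\qquad\text{for every }\nu\text{ in the class.}$$

The thicknesses now agree within a factor $I^C$. Let $\delta$ be the largest, so that every density is at most $I^C/\delta$. Let $n_\nu$ be a unit vector in the thinnest direction of $\nu$, and put
$$\theta_\nu=(n_\nu,\ n_\nu\cdot\bar x_\nu)\in\mathbb R^{d+1},\qquad\ell_\nu(x)=n_\nu\cdot(x-\bar x_\nu).$$
At a further cost of $O(1)$, assume $n_\nu\cdot n_{\nu'}\ge0$ for all pairs.

**Step 2: Nearby slabs carry little information.** Let $\mathcal G$ be a subfamily whose parameters $\theta_\nu$ lie in a cube of side $\rho\ge\delta$, and fix $\nu_0\in\mathcal G$. Every $\nu\in\mathcal G$ has $\mathbb E_\nu\ell_{\nu_0}^2\le C\rho^2$. Compare with the Gaussian centered at $\bar x_{\nu_0}$ that has variance $\rho^2$ along $n_{\nu_0}$ and variance $1$ in orthogonal directions. This gives
$$\operatorname{Cap}(\mathcal G)\le\log(\rho/\delta)+C\log I .\tag{8}$$

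**Step 3: Distant slabs have different returns.** We claim that, with $\rho=|\theta_\nu-\theta_{\nu'}|$,
$$\|\nu-\nu'\|_{[1]}^2\ge(2\sqrt2-o(1))\big(\log(\rho/\delta)-C\log I\big).\tag{9}$$
Let $G_h(x)=h^{-d}e^{-\pi|x|^2/h^2}$. The identity $(1+|\xi|^2)^{-1/2}=2\int_0^\infty e^{-\pi h^2(1+|\xi|^2)}dh$ gives
$$\|f\|_{[1]}^2=2\int_0^\infty e^{-\pi h^2}\langle f,G_h*f\rangle\,dh .$$
The integrand is nonnegative, so we may restrict to $h\in[\delta I,\rho a^d]$. If this interval is empty, (9) is trivial. On the interval, $h=o(1)$ and $\delta/h=o(1)$.

*Diagonal terms.* Let $\phi=e^{-2\pi\ell_\nu^2/h^2}$ on $[-\sqrt h,1+\sqrt h]^d$, and $\phi=0$ elsewhere. Theorem A.5 gives $\|\phi\|_{L^2}^2\le(1+o(1))\sqrt2\,h/2$.

Take independent $X\sim\nu$ and $\zeta\sim G_{h/\sqrt2}$. Then $X+\zeta$ lies in the enlarged cube with probability $1-o(1)$, and $\mathbb E|\ell_\nu(X)|/h\le1/I$. Hence
$$\mathbb E\phi(X+\zeta)=\mathbb Ee^{-2\pi(n_\nu\cdot\zeta)^2/h^2}+o(1)=2^{-1/2}+o(1).$$
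By Cauchy–Schwarz,
$$\langle\nu,G_h*\nu\rangle=\|\nu*G_{h/\sqrt2}\|_{L^2}^2\ge\frac{1-o(1)}{\sqrt2\,h}.$$
The same bound holds for $\nu'$.

*Cross term.* Let $\Delta=\bar x_\nu-\bar x_{\nu'}$ and $M=\Sigma_\nu+\Sigma_{\nu'}+\Delta\Delta^\top$. The largest $d-1$ eigenvalues of $M$ are at least $a^2$. Let $\epsilon^2$ be the smallest, with unit eigenvector $n$.

The components of $n$ orthogonal to $n_\nu$ and to $n_{\nu'}$ each have length at most $\epsilon/a$, and $|n\cdot\Delta|\le\epsilon$. Thus $n$ is within $\sqrt2\,\epsilon/a$ of each normal, up to sign. Since $n_\nu\cdot n_{\nu'}\ge0$, both $|n_\nu-n_{\nu'}|$ and $|n_\nu\cdot\Delta|$ are at most $C\epsilon/a$. It follows that $\rho\le C\epsilon/a$, so $\sqrt{\det M}\ge ca^d\rho$.

Now $\langle\nu,G_h*\nu'\rangle$ is the density at $0$ of the log-concave vector $Y=X-X'+\zeta'$, where $X\sim\nu$, $X'\sim\nu'$ and $\zeta'\sim G_h$ are independent. We have
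$$\det\operatorname{Cov}(Y)\,(1+|0|_Y^2)=\det\mathbb EYY^\top\ge\det M .$$
Theorem A.3 therefore bounds the cross term by $C/(a^d\rho)$. Its integral over $h\le\rho a^d$ is $O(1)$. Integrating the two diagonal terms proves (9).

**Step 4: Extracting a tree.** Fix an integer $k\ge2$. Let $N$ be the largest even integer with $N^k\le e^I/I^{C_3}$, where $C_3=C_3(d)$ is large. Then $\log N=(1-o(1))I/k$.

Partition $\mathbb R^{d+1}$ into nested grids, with cubes of side $\delta N^j$ at level $j=0,\dots,k-1$. Keep a class of skills whose cubes have the same coordinate parities at each level. This costs at most $k(d+1)\log2$ in capacity. Distinct occupied cubes at level $j$ are now at least $\delta N^j$ apart.

The remaining capacity is at least $I-C\log I$. Let $\mu$ be an optimal prior for this class. By (1) and (8), every level-$j$ cube has mass at most $N^jI^Ce^{-I}<N^{j-k}$.

Order the skills so that those in any grid cube are consecutive. Lay them along $[0,1)$ as intervals whose lengths are their prior masses. For $0\le i<N^k$, let $\nu_i$ be the skill covering the point $iN^{-k}$. If $|i-i'|\ge N^j$, then $\nu_i$ and $\nu_{i'}$ lie in different level-$j$ cubes.

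Keep only indices whose base-$N$ digits are all even. If the highest differing digit of $i$ and $i'$ is in position $j$, then $|i-i'|\ge N^j$. By (9), for any fixed $\eta\in(0,1)$ and large $I$,
$$\|\nu_i-\nu_{i'}\|_{[1]}^2\ge2j\sigma^2,\qquad\sigma^2:=(1-\eta)\sqrt2\log N .$$

**Step 5: Gaussian comparison.** With independent standard normals $g_{l,n}$, set
$$Y_i=\sigma\sum_{l=1}^{k-1}g_{l,\lfloor i/N^l\rfloor}.$$
For a pair whose highest differing digit is in position $j$, we have $\mathbb E(Y_i-Y_{i'})^2=2j\sigma^2$. Sudakov–Fernique gives $J\ge\mathbb E\max_iY_i$.

Choose the digits greedily from the top. Each of the $k-1$ steps takes the maximum of $N/2$ fresh normals, so
$$J\ge(k-1)\,\sigma\,(1-o(1))\sqrt{2\log N}=(1-o(1))\sqrt{1-\eta}\ \frac{k-1}k\ 2^{3/4}I .$$
Let $I\to\infty$, then $\eta\to0$ and $k\to\infty$. Together with Appendix C.1, this proves Theorem 4.3. ∎
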